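# Nash equilibria under elliptical joint chance constraints: a short proof from the two foci of an ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen, Lisser and Singh established the existence of a Nash equilibrium for games in which each player faces a linear joint chance constraint with elliptically distributed rows. The rows are coupled by an Archimedean copula that does not depend on the strategy, their standardized densities satisfy a decay condition, and the confidence levels exceed an explicit threshold. The feasible sets are non-empty parts of compact convex strategy sets, and each expected payoff is continuous and concave in the player's own strategy. We give a short proof with the same threshold. Each row confines the strategy to an ellipsoid with a focus at the origin. When this ellipsoid is described by the distances to its two foci, the constraint becomes jointly convex in the strategy and the probability level, by the triangle inequality. We also show that continuity of the expected payoffs cannot be replaced by continuity of the random payoffs.

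**Keywords** Chance-constrained game · Nash equilibrium · Elliptical distribution · Archimedean copula · Foci of an ellipsoid

**Mathematics Subject Classification** 90C15 · 90C25 · 91A10

## 1 Introduction

Nash [11] proved that every finite game has an equilibrium in mixed strategies. Debreu [2], Fan [3] and Glicksberg [5] extended the result to compact convex strategy sets and continuous payoffs that are concave in the player's own strategy. In a chance-constrained game (CCG), a strategy must also satisfy a system of random inequalities with a prescribed probability. The obstacle to applying the classical theorem is that such a requirement need not define a convex set.

For a single Gaussian inequality, convexity at levels above $1/2$ goes back to Kataoka [8] and to van de Panne and Popp [16]. Henrion and Strugarek [6] treated several independent Gaussian rows at high levels, and later brought copulas into the subject [7]. Their method combines a decay property of the density with a generalized concavity property of the ratio
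$$g(x)=\frac{D-\mu^Tx}{\sqrt{x^T\Sigma x}} .$$
Cheng, Houda and Lisser [1] proved convexity of $g^{-r}$, for $r>1$, on an explicit region, and applied it to elliptical rows with an Archimedean copula. Minoux and Zorgati [10] characterized local concavity of the probability function in the Gaussian case. Copulas that vary with $x$ are studied by Nguyen, Lisser and Liu [12] and by Zhang and Lisser [17]. The latter also sharpen the region of [1], using a pointwise criterion for local convexity of the powers of $g$ and a case analysis.

Equilibria under joint chance constraints with independent rows were obtained by Peng et al. [14, 15]. Nguyen, Lisser and Singh [13, Theorem 3.1] allowed dependent rows. Their proof imports its main analytic steps from [1, Lemmas 2 and 3] and [6, Lemma 3.1]. It then distinguishes four positions of a segment relative to the origin, where $g$ is singular, and proves closedness of the feasible set in two further lemmas.

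We prove their theorem without any concavity property of $g$. For $D>0$ and large $t$, and after a linear change of variables, the set $\{g\ge t\}\cup\{0\}$ is an ellipsoid of revolution with a focus at the origin. If its vertices are $ae$ and $-be$, where $e$ is a unit vector, its equation is
$$\|z\|+\|z+(b-a)e\|\le a+b .$$
This inequality is jointly convex in $(z,a,b)$. It therefore suffices to check that the two numbers $a$ and $b$ are concave functions of the probability level, which needs only first derivatives in one variable. The same inequality covers the origin and the case $\mu=0$, and it yields compactness together with convexity.

The focal description of an ellipsoid is classical, but we have not seen it used for this problem. Two other ingredients are adapted from earlier work. One auxiliary variable per row is also used in [1, 13], and Lemma 3.3 below is a shifted version, for quantiles, of [6, Lemma 3.1].

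One hypothesis needs a comment. In [13], continuity of the expected payoffs is quoted as a consequence of conditions on the random payoffs, and is then used in the proof. We assume it explicitly. It does not follow from those conditions, and without it the theorem is false (Appendix C).

Section 2 describes the game and the facts we use. Section 3 proves the existence theorem, and Section 4 concludes. Two short computations are in Appendices A and B.

## 2 The model and preliminary results

### 2.1 Chance-constrained game

Let $H=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ in a compact convex set $S^i\subset\mathbb R^{d_i}$, and $x^{-i}$ denotes the choices of the others. Let $V^i$ be a random matrix with rows $(V^{i,k})^T$, $k\in J^i=\{1,\dots,K_i\}$, and let $D^i=(D^{i,k})_{k\in J^i}$ be a deterministic vector. At confidence level $\alpha_i$, the feasible set of player $i$ is
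$$S^i_{\alpha_i}=\{x^i\in S^i \mid \mathbb P(V^ix^i\le D^i)\ge\alpha_i\}.$$
As in [13], these sets are assumed to be non-empty. The payoff of player $i$ is $p_i(x)=\mathbb E[f_i(x,\zeta)]$, where $\zeta$ is a random vector.

**Definition 2.1** A profile $y\in\prod_i S^i_{\alpha_i}$ is a *Nash equilibrium* of the CCG if $p_i(y)\ge p_i(x^i,y^{-i})$ for all $i\in H$ and all $x^i\in S^i_{\alpha_i}$.

**Assumption 1.** *On $\prod_j S^j_{\alpha_j}$, each $p_i$ is finite, continuous, and concave in $x^i$.*

*Remark 2.1* These are the properties of the payoffs used in the proof in [13]. The conditions listed there are that $f_i$ is continuous and concave in $x^i$, and that $p_i$ is finite. They imply concavity of $p_i$ in $x^i$. They imply continuity if, for instance, $\sup_x|f_i(x,\zeta)|$ is integrable, but not in general (Appendix C).

### 2.2 Basic concepts and known results

Throughout, $\|\cdot\|$ is the Euclidean norm.

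**Definition 2.2** ([4]) For a positive definite matrix $\Sigma$, we write $U\sim Ellip(\mu,\Sigma,\Psi)$ if $U-\mu$ has characteristic function $v\mapsto\Psi(v^T\Sigma v)$.

For $x\ne0$, the variable $(U-\mu)^Tx/\sqrt{x^T\Sigma x}$ then has characteristic function $s\mapsto\Psi(s^2)$. Its cumulative distribution function (CDF) therefore does not depend on $x$.

**Definition 2.3** ([6]) A CDF has an *$r$-decreasing density with threshold $t^*>0$* if it has a density $\varphi$ that is continuous on $(0,\infty)$ and $t^r\varphi(t)$ is strictly decreasing on $(t^*,\infty)$.

**Definition 2.4** (see [9]) A *generator* is a continuous strictly decreasing bijection $\psi:(0,1]\to[0,\infty)$. A random vector $(\xi_1,\dots,\xi_K)$ with continuous marginal CDFs $F_k$ has the *strictly Archimedean copula* with generator $\psi$ if
$$\mathbb P(\xi_1\le t_1,\dots,\xi_K\le t_K)=\psi^{-1}\Big(\sum_{k=1}^K\psi(F_k(t_k))\Big)$$
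whenever all the $F_k(t_k)$ are positive.

The only theorem we quote is the classical one for deterministic games.

**Proposition 2.1** ([2, 3, 5]) *Consider a game with finitely many players whose strategy sets are non-empty compact convex subsets of Euclidean spaces. If each payoff is continuous in the profile and concave in the player's own strategy, then the game has a Nash equilibrium.*

## 3 Existence of Nash equilibrium

Let $V^{i,k}\sim Ellip(\mu^{i,k},\Sigma^{i,k},\Psi^{i,k})$, and let $\lambda_{i,k,\min}>0$ be the least eigenvalue of $\Sigma^{i,k}$. Denote by $F^{i,k}$ the CDF of
$$\xi^{i,k}(x^i)=\frac{(V^{i,k}-\mu^{i,k})^Tx^i}{\sqrt{(x^i)^T\Sigma^{i,k}x^i}},\qquad x^i\neq0 .$$

**Assumption 2.** *For each $i\in H$, the vectors $(\xi^{i,k}(x^i))_{k\in J^i}$, $x^i\in S^i\setminus\{0\}$, have a common strictly Archimedean copula, whose generator $\psi_i$ has a convex inverse.*

*Remark 3.1* In [13], $\psi_i^{-1}$ is required to be 4-monotonic. That condition includes $(\psi_i^{-1})''\ge0$, so it implies the convexity required here. Note that $\psi_i$ is convex as well, being the inverse of a decreasing convex function.

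Put $I^{(i)}=\{k\in J^i\mid\mu^{i,k}\ne0\}$, and fix numbers
$$r^{i,k}>1\quad(k\in I^{(i)}),\qquad r^{i,k}=1\quad(k\notin I^{(i)}).\tag{1}$$

**Lemma 3.1** *Suppose that Assumption 2 holds and that each $F^{i,k}$ has an $(r^{i,k}+1)$-decreasing density with threshold $t^*_{i,k}$. Then $S^i_{\alpha_i}$ is convex and compact for every $\alpha_i\in(\alpha_i^*,1]$, where*
$$\alpha_i^*=\max\Big\{\frac12,\ \max_{k\in I^{(i)}}F^{i,k}\Big(\frac{r^{i,k}+1}{r^{i,k}-1}\lambda_{i,k,\min}^{-1/2}\|\mu^{i,k}\|\Big),\ \max_{k\in J^i}F^{i,k}(t^*_{i,k})\Big\}.\tag{2}$$

The proof rests on two elementary facts. The first passes from the focus–directrix equation of an ellipsoid to its two-foci equation.

**Lemma 3.2** *Let $\|e\|=1$, $D>0$ and $t>m\ge0$. Put $a=D/(t+m)$ and $b=D/(t-m)$. Then, for every $z$,*
$$t\|z\|+m\,e^Tz\le D\iff\|z\|+\|z+(b-a)e\|\le a+b .$$

*Proof.* See Appendix A. □

The second says that the distances $a$ and $b$ from the origin to the vertices are concave in the probability level.

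**Lemma 3.3** *Let $D>0$, $r\ge1$ and $\tau>m\ge0$, with $(r-1)\tau\ge(r+1)m$. Let the CDF $F$ have an $(r+1)$-decreasing density with threshold at most $\tau$. Then $F$ is a strictly increasing bijection from $(\tau,\infty)$ onto $(F(\tau),1)$. If $q$ denotes its inverse, the functions*
$$a(u)=\frac D{q(u)+m},\qquad b(u)=\frac D{q(u)-m},$$
*extended by $a(1)=b(1)=0$, are continuous and concave on $(F(\tau),1]$.*

*Proof.* See Appendix B. □

*Proof of Lemma 3.1.* We drop the index $i$ and write $k$ as a subscript. Write $\Sigma_k^{-1/2}\mu_k=m_ke_k$ with $m_k\ge0$ and $\|e_k\|=1$. For $x\in\mathbb R^d$, put $z_k=\Sigma_k^{1/2}x$ and $P_k(x)=\mathbb P(V_k^Tx\le D_k)$. Then
$$P_k(x)=F_k\Big(\frac{D_k-m_ke_k^Tz_k}{\|z_k\|}\Big),\qquad x\ne0.\tag{3}$$
Let $\tau_k=\max\{t_k^*,\frac{r_k+1}{r_k-1}m_k\}$ if $\mu_k\ne0$, and $\tau_k=t_k^*$ otherwise. Then $\tau_k>m_k$ and $(r_k-1)\tau_k\ge(r_k+1)m_k$. Since $m_k\le\lambda_{k,\min}^{-1/2}\|\mu_k\|$, we also have $F_k(\tau_k)\le\alpha^*<\alpha$.

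Every feasible $x$ satisfies $P_k(x)\ge\alpha$ for all $k$. We may assume that some feasible $x$ is non-zero, since otherwise there is nothing to prove. For this $x$, (3) gives
$$D_k>\tau_k\|z_k\|+m_ke_k^Tz_k\ge0 .$$
Thus Lemma 3.3 applies to each row and provides functions $q_k,a_k,b_k$. On $\mathbb R^d\times[\alpha,1]$, define the continuous function
$$G_k(x,u)=\|z_k\|+\big\|z_k+(b_k(u)-a_k(u))e_k\big\|-a_k(u)-b_k(u).$$

*Step 1: $G_k$ is convex.* The expression $\|z\|+\|z+(b-a)e_k\|-a-b$ is convex in $(z,a,b)$. It is non-increasing in $a$ and in $b$, because raising either by $\delta>0$ changes the second norm by at most $\delta$. Substituting the linear function $z_k$ of $x$ and the concave functions $a_k,b_k$ of $u$ therefore gives a convex function.

*Step 2: $P_k(x)\ge u$ if and only if $G_k(x,u)\le0$.* For $u<1$, the inequality $P_k(x)\ge u$ is equivalent to
$$q_k(u)\|z_k\|+m_ke_k^Tz_k\le D_k .$$
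Indeed, this follows from (3) if $x\ne0$, and both inequalities hold if $x=0$. Lemma 3.2 now gives the claim. For $u=1$, both conditions say that $x=0$, because $F_k<1$ everywhere and $G_k(x,1)=2\|z_k\|$.

*Step 3: the joint constraint.* If $x\in S$ and $P_k(x)\ge\alpha$ for all $k$, then
$$\mathbb P(Vx\le D)=\psi^{-1}\Big(\sum_k\psi(P_k(x))\Big).$$
This is Assumption 2 if $x\ne0$, and both sides equal $1$ if $x=0$. It follows that $S_\alpha$ is the image under $(x,u)\mapsto x$ of the set
$$\Big\{(x,u)\in S\times[\alpha,1]^K\ \Big|\ \sum_k\psi(u_k)\le\psi(\alpha),\quad G_k(x,u_k)\le0\ \text{ for all }k\Big\}.\tag{4}$$
To see this, take $u_k=P_k(x)$ when $x$ is feasible. Conversely, a point of (4) has $P_k(x)\ge u_k$ by Step 2, so $\sum_k\psi(P_k(x))\le\psi(\alpha)$ and $x$ is feasible.

The set (4) is defined by continuous convex inequalities within a compact convex set. Hence it is compact and convex, and so is its image $S_\alpha$. □

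*Remark 3.2* The proof works unchanged if $\lambda_{i,k,\min}^{-1/2}\|\mu^{i,k}\|$ is replaced in (2) by $\|(\Sigma^{i,k})^{-1/2}\mu^{i,k}\|$, which is never larger. For a single row, this refinement appears in different notation in [17, Theorem 6].

We now obtain the theorem of Nguyen, Lisser and Singh.

**Theorem 3.1** *For the CCG of Section 2.1, suppose that:*

1. *each row satisfies $V^{i,k}\sim Ellip(\mu^{i,k},\Sigma^{i,k},\Psi^{i,k})$ with $\Sigma^{i,k}$ positive definite;*
2. *each $F^{i,k}$ has an $(r^{i,k}+1)$-decreasing density with threshold $t^*_{i,k}$, where $r^{i,k}$ is as in (1);*
3. *Assumptions 1 and 2 are satisfied.*

*If $\alpha_i\in(\alpha_i^*,1]$ for every $i\in H$, with $\alpha_i^*$ given by (2), then the game has a Nash equilibrium.*

*Proof.* The sets $S^i_{\alpha_i}$ are non-empty by the standing assumption of Section 2.1, and they are compact and convex by Lemma 3.1. By Assumption 1, Proposition 2.1 applies. □

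## 4 Conclusion

Under the hypotheses of Theorem 3.1, the two-foci equation reduces the convexity of a player's feasible set to the concavity of two scalar functions per row. Unless it is $\{0\}$, the feasible set is the projection of the explicit compact convex set (4). This gives the equilibrium theorem of [13] for the same distributions and confidence levels. The argument needs no generalized concavity, no second derivatives and no separate proof of closedness.

## Appendices

### Appendix A: Proof of Lemma 3.2

Let $c=2D/(t^2-m^2)>0$, so that $a+b=ct$ and $b-a=cm$. Put $w=\|z+cme\|$. Expanding the squares gives
$$(ct-\|z\|-w)(ct-\|z\|+w)=(ct-\|z\|)^2-w^2=2c\,\big(D-t\|z\|-m\,e^Tz\big).$$
Since $w\ge\|z\|-cm$, the second factor on the left is at least $c(t-m)>0$. Hence $a+b-\|z\|-w$ and $D-t\|z\|-m\,e^Tz$ have the same sign. □

### Appendix B: Proof of Lemma 3.3

Let $\varphi$ be the density of $F$. On $(\tau,\infty)$, the function $t^{r+1}\varphi(t)$ is non-negative and strictly decreasing, hence positive. So $F$ is a strictly increasing bijection onto $(F(\tau),1)$, its inverse satisfies $q'=1/\varphi(q)$, and $q(u)\to\infty$ as $u\to1$. In particular, $a$ and $b$ are continuous at $1$. For $u<1$ and $t=q(u)$,
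$$\frac{d}{du}\,\frac D{q(u)\pm m}=-\frac D{(t\pm m)^2\varphi(t)} .$$
It therefore suffices to show that the positive functions
$$(t\pm m)^2\varphi(t)=\frac{(t\pm m)^2}{t^{r+1}}\cdot t^{r+1}\varphi(t)$$
are non-increasing for $t>\tau$. The second factor decreases by hypothesis. The logarithmic derivative of the first is
$$\frac2{t\pm m}-\frac{r+1}t\le\frac2{t-m}-\frac{r+1}t=\frac{(r+1)m-(r-1)t}{t(t-m)}\le0 .\qquad\square$$

### Appendix C: Continuity of the expected payoffs must be assumed

This example is not used in the proof of Theorem 3.1. Take two players with strategies $y,w\in[0,1]$. Give each a single constraint, with $V^i$ standard normal, $D^i=2$ and $\alpha_i=\Phi(2)$, where $\Phi$ is the standard normal CDF. Assumption 2 holds with $\psi_i=-\log$, whose inverse is 4-monotonic. With $r^{i,1}=1$ and $t^*_{i,1}=\sqrt2$, we have $\alpha_i^*=\Phi(\sqrt2)<\alpha_i$. Both feasible sets equal $[0,1]$.

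Let $\zeta$ be exponentially distributed with mean $1$, and let
$$f_1(y,w,\zeta)=y\,\big(2w\exp((1-w)\zeta)-1\big),\qquad f_2(y,w,\zeta)=-(y+w-1)^2 .$$
Both functions are jointly continuous, are concave in the player's own strategy, and have finite expectations. They thus satisfy the three conditions listed in [13, Assumption 1]. However, $p_1(y,w)=y$ for $w>0$, while $p_1(y,0)=-y$.

The only best reply of player 1 is $y=1$ if $w>0$, and $y=0$ if $w=0$. The only best reply of player 2 is $w=1-y$. No pair meets both requirements, so the game has no Nash equilibrium.

## References

1. Cheng, J., Houda, M., and Lisser, A. Second-order cone programming approach for elliptically distributed joint probabilistic constraints with dependent rows. Technical report, *Optimization Online* (2014).
2. Debreu, G. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences 38* (1952), 886–893.
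3. Fan, K. Applications of a theorem concerning sets with convex sections. *Mathematische Annalen 163* (1966), 189–203.
4. Fang, K., Kotz, S., and Ng, K. *Symmetric Multivariate and Related Distributions*. Chapman & Hall, 1990.
5. Glicksberg, I. L. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society 3* (1952), 170–174.
6. Henrion, R., and Strugarek, C. Convexity of chance constraints with independent random variables. *Computational Optimization and Applications 41* (2008), 263–276.
7. Henrion, R., and Strugarek, C. Convexity of chance constraints with dependent random variables: the use of copulae. In *Stochastic Optimization Methods in Finance and Energy*. Springer, 2011, pp. 427–439.
8. Kataoka, S. A stochastic programming model. *Econometrica 31* (1963), 181–196.
9. McNeil, A. J., and Nešlehová, J. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *The Annals of Statistics 37* (2009), 3059–3097.
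10. Minoux, M., and Zorgati, R. Convexity of Gaussian chance constraints and of related probability maximization problems. *Computational Statistics 31* (2016), 387–408.
11. Nash, J. Non-cooperative games. *Annals of Mathematics 54* (1951), 286–295.
12. Nguyen, H. N., Lisser, A., and Liu, J. Convexity of linear joint chance constrained optimization with elliptically distributed dependent rows. *Results in Control and Optimization 12* (2023), 100285.
13. Nguyen, H. N., Lisser, A., and Singh, V. V. Random games under elliptically distributed dependent joint chance constraints. Manuscript, HAL hal-03341709.
14. Peng, S., Singh, V. V., and Lisser, A. General sum games with joint chance constraints. *Operations Research Letters 46* (2018), 482–486.
15. Peng, S., Yadav, N., Lisser, A., and Singh, V. V. Chance-constrained games with mixture distributions. *Mathematical Methods of Operations Research 94* (2021), 71–97.
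16. van de Panne, C., and Popp, W. Minimum-cost cattle feed under probabilistic protein constraints. *Management Science 9* (1963), 405–430.
17. Zhang, H., and Lisser, A. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153 (2025).
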